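\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,booktabs,enumitem,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\setlist{itemsep=1pt,topsep=3pt}

\title{Coordination of Robots along Given Paths:\\ Short Proofs of the Junction Complexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots must follow prescribed simple paths in a graph, moving forward one at a time and never sharing a vertex. Abrahamsen, Geft, Halperin and Ugav (AAMAS 2023) showed how to find a schedule, or report that there is none, in linear time, provided that each vertex lies on at most two paths and no target lies on another robot's path. We give a shorter proof. For each cycle of robots that block one another, write down the vertices along the cycle as a word. The cycle is stuck exactly when the non-source vertices of this word pair up like parentheses. Otherwise an explicit schedule of at most three steps resolves it. No graph contraction is needed.

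We also reprove all three of their NP-completeness results from a single grid construction. These include the fact that allowing three paths through a vertex makes the problem hard.
\end{abstract}

\section{Introduction}

We consider robots whose routes are already fixed, so that only the order of their moves remains to be chosen. The question is whether some order brings every robot to its destination.

This question comes up whenever vehicles on rails or guideways have to be kept out of deadlock~\cite{RR}. It is also the second half of decoupled motion planning, in which paths are chosen first and coordinated afterwards~\cite{OL}. If vertices are read as resources and robots as processes, it becomes the safety problem for sequential resource allocation, which is NP-hard in general~\cite{LR,RR}. Oriolo and Russo Russo~\cite{OR} survey a version in which a vertex may hold several items. Their sufficient condition for safety requires all vertices of capacity one to be empty, so it does not apply here.

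Abrahamsen, Geft, Halperin and Ugav~\cite{AGHU} located the boundary of tractability in terms of the number of paths through a vertex. Suppose that no target lies on another robot's path. Their main positive result is a linear-time algorithm when this number is at most two, and they show that three already gives NP-completeness. Their algorithm splits the robots into blocking cycles and builds a labeled digraph for each difficult cycle. It contracts this digraph by repeated ``untangling'' until one of two base cases is reached, and in the solvable case it moves the robots in blocks. Linear time requires a further procedure that merges blocks during the contractions. Their hardness proof passes through two intermediate problems and three kinds of grid gadgets, two of which are verified by case analysis. We know of no other proof of either theorem.

\paragraph{Contribution.}
We give shorter, self-contained proofs of both theorems at full strength (Theorems~\ref{thm:alg} and~\ref{thm:hard}). The statements are those of~\cite{AGHU}, apart from the explicit criterion for solvability in Theorem~\ref{thm:alg}.

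For the algorithm, we read the answer off a word associated with each cycle. If the word is properly nested, one inequality between the times of moves shows that the cycle is stuck. If it is not, then at most two robots need to wait along the way, and we say where. The test is ordinary parenthesis matching, so the running time is immediate. The decomposition into cycles and the easy case of a ``scout'' robot are taken from~\cite{AGHU}. Nested words were suggested by their untangling step, which in our notation cancels two equal letters that have only sources between them.

For hardness, every choice is made by two robots whose paths cross at one vertex, and all other robots only pass signals. Forcing an order by means of a target, and then eliminating that target by a path in the opposite direction, are ideas from~\cite{AGHU}. So is the order in which we derive the three results. Choosing between alternative precedences without closing a cycle is familiar from Papadimitriou's polygraphs~\cite{Pap} and the alternative graphs of Mascis and Pacciarelli~\cite{MP}. The only outside result that we use is the NP-hardness of 3SAT~\cite{Karp}.

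\section{Problem Definition and Assumptions}

We keep the model and notation of~\cite{AGHU}.

\paragraph{Multi-robot motion planning with given paths (MRMP-GP).}
An instance consists of a finite undirected graph $W$ and a set of robots. Robot $r$ has a simple path $\pi(r)$ in $W$ from its \emph{source} $s(r)$ to its \emph{target} $t(r)$. The sources are distinct, and the robots start on them. A \emph{move} advances one robot by one edge of its path to an unoccupied vertex. A \emph{solution} is a sequence of moves after which all robots stand on their targets. To \emph{run} a robot is to move it all the way to its target while the others wait.

\paragraph{Variants.}
An instance has \emph{non-blocking targets} (NBT) if no target lies on the path of another robot. It is \emph{unidirectional} (UNI) if no edge is used in both directions.

\paragraph{Parameters.}
The \emph{vertex multiplicity} is the largest number of paths through one vertex. We write $L$ for the total number of vertices on the paths, counted with repetition. As usual, vertex names can serve as array indices.

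\paragraph{Shorthand notation.}
MRMP-GP-NBT($x$) and MRMP-GP-UNI($x$) denote the two variants with vertex multiplicity at most $x$. A second argument $y$ means that $W$ is a 2D grid and that each path has at most $y$ turns.

\section{Algorithm}

Fix an instance of MRMP-GP-NBT(2). Say that $r'$ \emph{blocks} $r$ if $r'\neq r$ and $s(r')$ lies on $\pi(r)$. Since $s(r')$ also lies on $\pi(r')$, each robot blocks at most one robot.

\paragraph{Phase 1.}
As long as some remaining robot is blocked by no remaining robot, run it and set it aside. This is legal, because the remaining robots are on their sources and the others are on their targets, where they obstruct nobody.

When this stops, each remaining robot is blocked by at least one remaining robot and blocks at most one. By counting, both numbers are exactly one. Hence the remaining robots split into \emph{cycles} $C=(r_0,\dots,r_{h-1})$ with $h\ge2$, in which $r_{i+1}$ is the only remaining robot that blocks $r_i$. Indices are taken modulo $h$.

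\paragraph{Phase 2.}
We treat the cycles one at a time. Write $s_i=s(r_i)$. The \emph{leg} of $r_i$ is the part of its path from $s_i$ to $s_{i+1}$. To \emph{solve} $C$ is to bring every $r_i$ to the end of its leg, with all robots outside $C$ removed. Note that $s_{i+1}$ lies only on the paths of $r_i$ and $r_{i+1}$.

\begin{lemma}\label{lem:cycles}
The instance has a solution if and only if every cycle can be solved.
\end{lemma}

\begin{proof}
Given a solution, keep only the moves that the robots of $C$ make along their legs. Now $r_i$ stays on $s_{i+1}$, which is harmless because $r_{i+1}$ has already left it. So these moves solve $C$.

Conversely, suppose that each robot outside $C$ is on its target, or belongs to another cycle and is on its source. None of them is on a path of $C$, so we may carry out a plan that solves $C$. Every $r_i$ is then on $s_{i+1}$, and no source of $C$ lies further along its path. Run these robots one by one and go on to the next cycle.
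\end{proof}

\paragraph{Solving a cycle.}
List the vertices of the legs of $r_0,\dots,r_{h-1}$ in order, omitting the last vertex of each leg. We call the result the \emph{word} of $C$. Read cyclically, it is a closed walk. Each source $s_i$ occurs in it once. Every other letter, called \emph{inner}, occurs either once, or twice and on different legs.

The \emph{nested} words are defined inductively. The empty word and a single source are nested. If $U$ and $V$ are nested and $v$ is an inner letter, then $UV$ and $vUv$ are nested. Two distinct inner letters $a,b$ \emph{cross} if they occur in the order $a,b,a,b$. For example, $s_0\,a\,b\,s_1\,b\,a$ is nested, and describes two robots facing each other across a corridor. In $s_0\,a\,b\,s_1\,a\,b$ the letters cross, and one robot can follow the other through the corridor.

\begin{lemma}\label{lem:stack}
In time linear in the length of the word of $C$, we can find an inner letter that occurs once, or find two crossing letters, or establish that the word is nested.
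\end{lemma}

\begin{proof}
Count the occurrences. If every inner letter occurs twice, scan the word with a stack, skipping the sources. Push each letter at its first occurrence. At the second occurrence of $a$, pop it if it is on top. If another letter $b$ is on top, then $b$ was pushed after $a$ and has not yet recurred, so $a$ and $b$ cross. If this never happens, the inner letters are matched like parentheses, and the word is nested.
\end{proof}

The next two lemmas deal with these outcomes.

\begin{lemma}\label{lem:no}
If the word of $C$ is nested, then $C$ cannot be solved.
\end{lemma}

\begin{proof}
Let the word be $w_1\cdots w_m$, put $w_{m+1}=w_1$, and suppose that some plan solves $C$. Each step of the closed walk, from $w_k$ to $w_{k+1}$, is one move of the plan. Let $\tau_k$ be its time, and put $\tau_0=\tau_m$. We claim that every nested subword $w_p\cdots w_q$ satisfies
\[
\tau_q\le\tau_{p-1},\qquad\text{with strict inequality unless the subword is empty.}
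\]
For the whole word this gives $\tau_m<\tau_0$, a contradiction.

We follow the inductive definition. The empty word has $q=p-1$. For a single source $s_i$, the claim says that $r_i$ leaves $s_i$ before $r_{i-1}$ enters it. For $UV$, chain the two inequalities. For $vUv$, one robot occupies $v$ from $\tau_{p-1}$ to $\tau_p$, and another from $\tau_{q-1}$ to $\tau_q$. One leaves before the other arrives, so $\tau_p<\tau_{q-1}$ or $\tau_q<\tau_{p-1}$. The claim for $U$ gives $\tau_{q-1}\le\tau_p$, which rules out the first option.
\end{proof}

\begin{lemma}\label{lem:yes}
If the word of $C$ has an inner letter that occurs once, or two crossing letters, then $C$ can be solved.
\end{lemma}

\begin{proof}
To \emph{complete} a robot is to move it to the end of its leg. In both plans below, $r_\ell$ is completed only after $r_{\ell+1}$ has left its source. A robot standing on a source is therefore never in the way, and we need only check the robots that wait on inner letters.

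Suppose that $a$ occurs once, and renumber the robots so that it is on the leg of $r_0$. Move $r_0$ to $a$ and complete $r_{h-1},\dots,r_1,r_0$ in this order. No other leg contains $a$, so this is legal.

Now suppose that $a$ and $b$ cross. Their four occurrences cut the cyclic word into four arcs. Any two neighboring arcs together join the two occurrences of one letter, so one of them contains a source. Thus if some arc has no source, both of its neighbors have one. In any case there are two opposite arcs that both contain a source. After exchanging the names $a$ and $b$ if necessary, these are the two arcs that lead from $a$ to $b$.

Renumber the robots so that one $a$ is on the leg of $r_0$. Going once around from there, we meet $b,a,b$ on the legs of $r_i,r_j,r_k$, where
\[
0<i\le j<k\le h\qquad(r_h=r_0).
\]
If $i=j$ or $k=h$, then the robot in question meets $b$ before $a$. The plan is:
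\begin{enumerate}
\item Move $r_0$ to $a$, and complete $r_{h-1},\dots,r_{j+1}$ (none if $j=h-1$).
\item Move $r_i$ to $b$, and complete $r_{i-1},\dots,r_0$.
\item Complete $r_j,\dots,r_i$.
\end{enumerate}
Robot $r_0$ has left $a$ by the end of step~2, and the only other robot that needs $a$ is $r_j$. That robot moves before step~3 only if $j=i$, and then it stops at $b$, short of $a$. Robot $r_i$ reaches $b$ in step~2, and the only other robot that needs $b$ is $r_k$. That robot passed $b$ in step~1, either while being completed or, if $k=h$, on its way to $a$. So all moves are legal.
\end{proof}

\paragraph{Running Time Analysis.}
One pass over the paths finds who blocks whom. For Phase~1, keep for each robot the number of remaining robots that block it, and keep a queue of the robots for which this number is zero. Setting a robot aside changes at most one counter. In Phase~2, the words have total length at most $L$, and each is processed in linear time by Lemma~\ref{lem:stack}. The plans of Lemma~\ref{lem:yes} are written down directly, and the output has at most $L$ moves. We have proved the main theorem.

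\begin{theorem}\label{thm:alg}
Given an instance of MRMP-GP-NBT(2), we can compute a solution, or determine that there is none, in $O(L)$ time. A solution exists if and only if no cycle left by Phase~1 has a nested word.
\end{theorem}

\section{Hardness Results}

\begin{theorem}\label{thm:hard}
Each of the following problems is NP-complete:
\textup{(i)} MRMP-GP-UNI(2,0);
\textup{(ii)} MRMP-GP-NBT(4,1);
\textup{(iii)} MRMP-GP-NBT(3).
\end{theorem}

A solution has at most $L$ moves, so all three problems are in NP. We reduce 3SAT to (i) and then modify the instance twice. All constructions take polynomial time.

\paragraph{Two digraphs.}
Let $\phi$ be a formula with three literals per clause. Number the occurrences of literals $1,\dots,N$, with the positive ones first. We define two digraphs on these numbers. In $D_1$, complementary occurrences are joined by arcs in both directions. In $D_2$, each clause forms a directed triangle. In either digraph, the out-neighbors of a vertex are all larger or all smaller than it, and the same holds for its in-neighbors.

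Call a partition $(S_1,S_2)$ of $\{1,\dots,N\}$ \emph{good} if the induced subgraphs $D_1[S_1]$ and $D_2[S_2]$ are acyclic. This says that $S_1$ contains no complementary pair and meets every clause. So a good partition exists if and only if $\phi$ is satisfiable.

\paragraph{Robots and path placements.}
Put $K=N+3$ and $z_i=(Ki,Ki)$, and let $W$ be the grid on $\{0,\dots,K(N+1)\}^2$. Fix $i$, and let $j_1,\dots,j_d$ be its out-neighbors in $D_1$, in order of increasing distance from $i$. We create the following robots; see Figure~\ref{fig:arc}.
\begin{itemize}
\item The \emph{switch} $u_i$ goes from $(Ki,Ki+1)$ through $z_i$ to $(Ki,Ki-1)$.
\item The \emph{sender} $f_{i,k}$, for $0\le k\le d$, travels in row $y=Ki+1+k$. It goes right if the out-neighbors of $i$ are larger than $i$, and left otherwise. For $k\ge1$ it starts in column $x=Kj_k-1$.
\item The \emph{link} $e_{i,k}$, for $1\le k\le d$, takes one step down from the second vertex of $\pi(f_{i,k})$.
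\item The \emph{receiver} $c_i$ travels in column $x=Ki-1$. It goes up if the in-neighbors of $i$ in $D_1$ are smaller than $i$, and down otherwise.
\end{itemize}
Switches and links are \emph{short} robots. Senders and receivers are \emph{long}, and travel until they reach the boundary. The robots $f_{i,0}$ and $c_i$ start one step from the side opposite to their target.

Repeat the construction for $D_2$ with the two coordinates exchanged, and call the new robots $u'_i$, $f'_{i,k}$, $e'_{i,k}$, $c'_i$. Let $M$ be the resulting instance. Each statement below has a mirror image, which exchanges primed and unprimed robots and the indices $1$ and $2$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.6,>=stealth,font=\small]
\draw[->] (-2.5,1)--(9,1) node[right]{$f_{i,0}$};
\draw[->] (4,2)--(9,2) node[right]{$f_{i,1}$};
\draw[->] (4,-1.3)--(4,6.6) node[above]{$c_j$};
\draw[->,very thick] (0,1)--(0,-1);
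\draw[->,very thick] (1,0)--(-1,0);
\draw[->,very thick] (5,2)--(5,1);
\draw[->,very thick] (5,6)--(5,4);
\draw[->,very thick] (6,5)--(4,5);
\foreach \x/\y in {-2.5/1,4/2,4/-1.3,0/1,1/0,5/2,5/6,6/5}
  \fill (\x,\y) circle (4pt);
\node[above] at (0,1.1) {$u_i$};
\node[right] at (1.1,0) {$u'_i$};
\node[above] at (5.1,2.1) {$e_{i,1}$};
\node[right] at (5.1,6) {$u_j$};
\node[right] at (6.1,5) {$u'_j$};
\node at (0.45,-0.45) {$z_i$};
\node at (5.45,4.55) {$z_j$};
\end{tikzpicture}
\caption{The robots that implement an arc $(i,j)$ of $D_1$ with $j=j_1>i$. Dots are sources and thick arrows are short paths. The switch $u'_j$ cannot leave $z_j$ until $u_i$ has entered $z_i$.}
\label{fig:arc}
\end{figure}

The horizontal long paths lie in distinct rows, congruent to $-1,1,2,\dots,N$ modulo $K$. The horizontal short paths lie in rows congruent to $0$ or $-2$. Such a row contains at most one short path for each $i$, namely that of $u'_i$ or of some $e'_{i,k}$, and this path lies within $Ki-1\le x\le Ki+N$. Hence the horizontal paths are pairwise disjoint, and likewise the vertical ones. So $M$ is an instance of MRMP-GP-UNI(2,0).

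Up to mirror images, the sources and targets that lie on a second path are the following, where $k\ge1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Vertex & $s(u_i)$ & $s(e_{i,k})$ & $s(f_{i,k})$ & $t(e_{i,k})$ & $t(u'_i)$\\
Lies on the path of & $f_{i,0}$ & $f_{i,k}$ & $c_{j_k}$ & $f_{i,k-1}$ & $c_i$\\
\bottomrule
\end{tabular}
\end{center}
All other endpoints are within one step of the boundary and lie on no other path. Call the target of a short robot its \emph{stop}. Each long path contains at most one stop. By the choice of directions, this stop comes after all sources on the path. Since a robot never leaves its target, every solution satisfies:
\begin{center}
$(\star)$\quad A short robot enters its stop only after the long robot through that stop has passed it.
\end{center}

\begin{lemma}\label{lem:red}
$M$ has a solution if and only if there is a good partition.
\end{lemma}

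\begin{proof}
Take a solution and an arc $(i,j)$ of $D_1$, say $j=j_k$. By $(\star)$ and the table, the following events happen in order. The switch $u_i$ leaves its source and enters $z_i$. The sender $f_{i,0}$ passes that source and then the stop of $e_{i,1}$. The link $e_{i,1}$ leaves its source, and then $f_{i,1}$ makes its first move. This repeats until $f_{i,k}$ makes its first move. Then $c_j$ passes $s(f_{i,k})$ and the stop of $u'_j$, and only then does $u'_j$ leave $z_j$. Thus \emph{$u_i$ enters $z_i$ before $u'_j$ leaves $z_j$}.

Let $S_1$ be the set of $i$ for which $u'_i$ visits $z_i$ before $u_i$, and let $S_2$ be the rest. Along an arc $(i,j)$ of $D_1[S_1]$, the switch $u'_i$ leaves $z_i$ before $u_i$ enters it, and hence before $u'_j$ leaves $z_j$. So $D_1[S_1]$ is acyclic. The mirror argument applies to $D_2[S_2]$.

For the converse we use two operations and their mirror images.
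\begin{itemize}
\item To \emph{fire} $u_i$, move it to $z_i$ and then run $f_{i,0},e_{i,1},f_{i,1},\dots,e_{i,d},f_{i,d}$ in this order. This is legal whenever $z_i$ is free.
\item To \emph{release} $u'_j$ from $z_j$, run $c_j$ and then $u'_j$. This is legal once $u_i$ has been fired for every in-neighbor $i$ of $j$ in $D_1$.
\end{itemize}
Both legality claims can be read from the table, because between runs every robot is on its source, on its target, or on some $z_i$, and no long path contains a $z_i$.

Given a good partition, first fire $u'_i$ for all $i\in S_1$ and $u_i$ for all $i\in S_2$. Next go through $j\in S_1$ in a topological order of $D_1[S_1]$, each time releasing $u'_j$ and firing $u_j$. Every in-neighbor of $j$ in $D_1$ is in $S_2$ or comes earlier in the order, so this is legal. Do the mirror image for $S_2$. All switches have now been fired, and we release those that are still on some $z_i$.
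\end{proof}

This proves (i).

\paragraph{Hardness of MRMP-GP-NBT(4,1).}
Let $q$ be a short robot, and let $\ell$ be the long robot whose path contains its stop. Extend $\pi(q)$ from the stop along the row or column of $\ell$, against the direction of $\ell$, up to the boundary. Doing this for every $q$ gives an instance $M'$ in which each path has at most one turn. A row or column with a long robot now carries at most two paths, and the other rows and columns are unchanged. So the multiplicity is at most $4$. Each target is on the boundary and lies on no other path.

Property $(\star)$ still holds. If $q$ reached its stop before $\ell$ had passed it, the two would face each other on the segment from $s(\ell)$ to the stop, and they would have to pass each other there. So the first half of the proof of Lemma~\ref{lem:red} applies to $M'$. Conversely, after a solution of $M$ no robot stands further along any extension, and we can run the short robots one by one. This proves (ii).

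\paragraph{Hardness of MRMP-GP-NBT(3).}
A vertex of $M'$ can lie on four paths only if both its row and its column carry a long robot. No path turns at such a crossing. Split every such crossing into two vertices, one for the row and one for the column.

The only sources at these crossings are those of the senders $f_{i,k}$ with $k\ge1$ and their mirror images. For each of them, add two edges and a robot that uses them. The new robot starts on the copy used by the receiver, steps to the copy that is the sender's source, and ends at a new leaf. Now each vertex lies on at most three paths, and the targets are still non-blocking.

The receiver can pass its copy only after the new robot has left it, and hence only after the sender has left its source. Property $(\star)$ holds for the same reason as in $M'$. So a solution again gives a good partition. Conversely, the plan for $M'$ still works if we run each new robot just after its sender. This proves (iii) and completes the proof of Theorem~\ref{thm:hard}.

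\section{Conclusion}

With non-blocking targets and at most two paths per vertex, the only obstruction to a solution is a blocking cycle with a nested word. Every other cycle can be solved with at most two robots waiting inside their legs. Our reductions, like those of~\cite{AGHU}, use either blocking targets or paths in opposite directions. They do not address the question raised there of whether the problem stays hard when both are forbidden.

\end{document}
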